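# The Sharp Rate of Probabilistic Signature Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated signature leaves part of a path undetermined. Kang, Lee and Han measure this ambiguity by the posterior-sampling reconstruction error and bound it through linear statistics, which gives order $1/r$ at depth $r$ for Brownian motion. We determine the exact exponential order of the error. Under time-augmented signature conditioning it is $2^{-r+o(r)}$ for log-GBM and the Ornstein–Uhlenbeck process, and $2^{-2Hr+o(r)}$ for drifted fractional Brownian motion with any Hurst index $H\in(0,1)$. The upper bound is pathwise: with overwhelming probability, every comparably regular path with the same truncated signature is uniformly within $2^{-Hr+o(r)}$ of the sample. The matching lower bound holds for every estimator.

## 1 Introduction

The full signature of a time-augmented path determines the path, but applications retain only its first $r$ levels. Kang, Lee and Han [11] therefore treat inversion as sampling from the conditional law of the path given these levels. The mean squared distance $\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})$ between the path and such a sample measures the information lost by truncation.

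Their analysis bounds this error by the error given $r$ linear statistics $L^{(r)}$. For the logarithm of geometric Brownian motion (log-GBM) on $[0,T]$, they obtain
$$\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})\le \mathcal E_\Theta(L^{(r)})=\frac{r\,T^2\,\mathbb E[\sigma^2]}{4r^2-1}.$$
For drifted fractional Brownian motion (fBM) and the Ornstein–Uhlenbeck (OU) process, they evaluate the linear benchmark numerically. However, this benchmark uses only $r$ of the exponentially many signature coordinates, and they leave the error under signature conditioning as an open problem.

We solve this problem at the exponential scale. For all three families, with $H=1/2$ for log-GBM and OU,
$$c\,\mathbb E\big[(r^4\,2^{r})^{-2H}\big]\;\le\;\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})\;\le\;2^{o(r)}\,\mathbb E\big[2^{-2Hr}\big].$$
Thus depth $r$ resolves the path as well as $2^{r+o(r)}$ equally spaced observations do. Our contributions are the following.

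- We prove that no estimator resolves the path substantially below the time scale $2^{-r}$ (Theorem 7).
- We prove that, among regular paths, the truncated signature determines a typical sample down to that time scale (Theorem 9). The proof uses polynomials of the running signature that concentrate near a prescribed time.
- We deduce the sharp exponent of the reconstruction error under any compactly supported prior, including priors on $H$ (Theorem 11).

## 2 Related work

### 2.1 Signature inversion

Recovery from the full signature is known for Brownian motion [12], Gaussian processes [1] and rough paths [9]. Quantitative inversion from finitely many levels has mainly concerned paths of bounded variation [6, 13]. For example, Schell [15] obtains the optimal worst-case order $r^{-2}$ for unit-speed paths with Lipschitz tangent. Horvath et al. [10] give rates for a different problem, the linear approximation of smooth functionals of a diffusion.

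The closest work is [11], whose bound is the best we know in the literature for the posterior-sampling error. Its linear benchmark is closely related to the polynomial approximation of Brownian motion in [7]. In contrast, we use the nonlinear coordinates and also prove a converse.

### 2.2 Recovery from moments

Signature coordinates are moments of a measure carried by the running signature, a viewpoint developed in [15]. Nonnegative polynomials are the classical tool for locating a positive measure from its moments [5]. They are usually taken to be sums of squares, which doubles the degree [8]. Here that doubling would cost half of the exponent. We instead multiply a polynomial by a short Taylor expansion of itself, which gives approximate positivity in a tube around the sample, and then shrink the tube repeatedly.

The other ingredients have classical sources: auxiliary polynomials obtained by counting dimensions, Malliavin's integration by parts, and polynomial anti-concentration [3, 4]. Linear independence of time-augmented signature coordinates is studied in [2]; Appendix A.1 proves the quantitative pathwise form that we need.

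## 3 Preliminaries

### 3.1 Signature of a path

We rescale time so that $T=1$. Words are written in the letters $0$ (time) and $1$ (space), and $|w|_a$ counts the letter $a$ in $w$. Given $H\in(0,1)$, the weight of $w$ is $\|w\|=|w|_0+H|w|_1$. The dilation $\Delta_h$ multiplies the coordinate $w$ by $h^{\|w\|}$. The depth $r$ is always assumed large.

**Definition 1 (Time-augmented signature).** For continuous $x:[0,1]\to\mathbb R$ and $w=1^{a_0}01^{a_1}\cdots01^{a_p}$, put
$$S^w_{s,t}=\int_{s=t_0<t_1<\dots<t_{p+1}=t}\ \prod_{i=0}^p\frac{(x_{t_{i+1}}-x_{t_i})^{a_i}}{a_i!}\,dt_1\cdots dt_p. \tag{1}$$
The truncated signature is $S^{\le r}_{\mathrm{TA}}(x)=(S^w_{0,1})_{|w|\le r}$.

For smooth $x$ these are the iterated integrals of $(t,x_t)$. Since (1) is continuous under uniform convergence, it also gives the Stratonovich and geometric rough-path signatures. The running signature $g_t=S_{0,t}$ lies in the group $G$ of exponentials of Lie series, and we write $S_{s,t}=g_s^{-1}g_t$ for all $s,t$. Let $G_j$ be the truncation of $G$ at depth $j$, and let $\mathfrak g_j'$ be the span of the Lie elements of degrees $2,\dots,j$. Words form an orthonormal basis of the tensor algebra. We refer to [14] for free Lie algebras.

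**Definition 2 (Regular path).** A path $x$ is regular if $x_0=0$ and $|x_t-x_s|\le r|t-s|^H\log_2(2/|t-s|)$ for all $s\ne t$.

Inversion in $G$ reverses words up to sign. Hence, by (1), a regular path satisfies
$$|S^w_{s,t}|\le \vartheta^{H/2}r^{3|w|}h^{\|w\|}\qquad\text{if } w\neq\emptyset,\quad |t-s|\le\vartheta h,\quad 2^{-r}\le h\le1,\quad 0<\vartheta\le1. \tag{2}$$
It also satisfies $\|x\|_\infty\le r^2$.

### 3.2 Polynomials

**Definition 3 (Polynomial of the signature).** A polynomial is a function $P(g)=\langle P,g\rangle$ on $G$ given by a finite linear combination of words. Its degree is the maximal word length, and its derivatives are $\partial^vP(g)=\langle P,gv\rangle$. It lives on $G_j$ if it depends only on the first $j$ levels of $g$.

By the shuffle identity, products of polynomials are polynomials and degrees add. If $P$ lives on $G_j$, so do its derivatives, left translates and homogeneous parts. Taylor's formula reads
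$$\partial^vP(gu)=\sum_w u^w\,\partial^{wv}P(g). \tag{3}$$
Since $\int_0^1g_t^w\,dt=S^{w0}_{0,1}$, two paths with the same depth-$r$ signature satisfy
$$\int_0^1F(g_t)\,dt=\int_0^1F(\tilde g_t)\,dt\qquad\text{whenever }\deg F\le r-1. \tag{4}$$

We use two published inequalities for an ordinary polynomial $F\not\equiv0$ of degree at most $n$ on $\mathbb R^D$.

- **Carbery–Wright [4].** Under standard Gaussian measure, $\mathbb P(|F|\le\varepsilon\|F\|_{L^2})\le Cn\varepsilon^{1/n}$, where $C$ is absolute.
- **Brudnyi–Ganzburg [3].** If $B$ is a convex body and $E\subset B$ has positive volume, then $\sup_B|F|\le(4D|B|/|E|)^n\sup_E|F|$.

## 4 Posterior-sampling reconstruction error analysis

### 4.1 Setting

**Definition 4 (Posterior-sampling reconstruction error [11]).** Draw $\theta$ from a prior on $\Theta$ and $X$ from $P_\theta$. For a statistic $\Phi$, let $\tilde X$ be a conditionally independent copy of $X$ given $\Phi(X)$. Then
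$$\mathcal E_\Theta(\Phi)=\mathbb E\|X-\tilde X\|_{L^2}^2=2\,\mathbb E\big\|X-\mathbb E[X\mid\Phi(X)]\big\|_{L^2}^2 .$$

**Definition 5 (Gaussian process of index $H$).** A continuous real Gaussian process with $X_0=0$ has index $H$ with constant $A$ if $1/A\le H<1$ and the following hold.

- **(G1)** $\mathbb E|X_t-X_s|^2\le A^2|t-s|^{2H}$.
- **(G2)** For every $[a,a+h]\subset[0,1]$ and $n\ge2$, the process can be realized as $X=Y+\sum_{i=1}^{n-1}\gamma_i\phi_i$. Here $\gamma$ is a standard Gaussian vector, $Y$ is an independent continuous Gaussian process, and the $\phi_i$ are the tents
$$\phi_i(t)=A^{-1}(h/n)^H\big(1-|n(t-a)/h-i|\big)_+ .$$

Each such $Y$ also satisfies (G1). By dyadic chaining, a Gaussian process that starts at $0$ and satisfies (G1) is regular with probability at least $1-e^{-cr^2}$.

In Sections 4.2 and 4.3, $X$ has index $H$. Constants and $o(\cdot)$ terms are deterministic, and they depend on the process only through $A$.

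### 4.2 Lower bound

Both bounds rely on the fact that the signature of a piece of the path can be shifted slightly at almost no cost in probability.

**Lemma 6 (Shift of the log-signature).** Let $\log_2r\le j\le r$, let $I\subset[0,1]$ be an interval of length $h$, and let $Z_I$ be the depth-$j$ log-signature of $X$ over $I$. Let $X^{\mathrm{out}}$ be the restriction of $X$ to the complement of the open interval. For $z\in\mathfrak g_j'$, the laws of $(X^{\mathrm{out}},Z_I)$ and $(X^{\mathrm{out}},Z_I+\Delta_hz)$ are within total variation distance
$$2^{Cj^4}|z|+e^{-cr^2}.$$

*Proof.* See Appendix A.1. ∎

**Theorem 7 (Lower bound for every estimator).** For every measurable estimator $\hat X$ based on $S^{\le r}_{\mathrm{TA}}(X)$,
$$\mathbb P\big(\|X-\hat X\|_{L^2}\le c\,(r^42^r)^{-H}\big)\le2^{1-r}.$$

*Proof.* Apply Lemma 6 with $j=r$, $I=[1/2,1]$, and an independent $z$ uniform on the ball of radius $2^{-Cr^4-r}$ in $\mathfrak g'_r$. Consider the event $\|X-\hat X\|_{L^2[0,1/2]}\le\delta$. Giving the estimator
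$$S^z=S_{0,1/2}\exp(Z_I+\Delta_{1/2}z)$$
instead of the true signature changes its probability by at most $2^{-r}+e^{-cr^2}$.

The first level of $\log S^z$ is $(1,X_1)$. By the Baker–Campbell–Hausdorff formula, its $\mathfrak g_r'$-part is the image of $\Delta_{1/2}z$ under a unitriangular, hence volume-preserving, bijection. For regular $X$ this part lies in a fixed ball of radius $2^{Cr^2}$. Since $\dim\mathfrak g_r'\le2^{r+1}$, its conditional law given $X$ is at most $\exp(C'r^42^r)$ times the uniform law on that ball. The probability of the event is therefore at most
$$2^{-r}+2e^{-cr^2}+\exp(C'r^42^r)\,\sup_f\mathbb P\big(\|X-f(X_1)\|_{L^2[0,1/2]}\le\delta\big),$$
where $f$ ranges over estimators based on $X_1$.

Use (G2) on $[0,1/2]$ with $n=\lceil2C'r^42^r\rceil$, and condition on $Y$, which determines $X_1$. We have $\|\sum b_i\phi_i\|_{L^2}\ge cn^{-H-1/2}|b|$. The last event thus confines $\gamma$ to a set of diameter $C\delta n^{H+1/2}$. For $\delta=c_1n^{-H}$ with $c_1$ small, such a set has Gaussian measure at most $e^{-n}$. ∎

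### 4.3 Upper bound

Set
$$M=\lceil\log_2r\rceil,\qquad j=M^3,\qquad \omega=\frac{1+H}2,\qquad \Gamma=2^{\omega r^2}.$$
Factors $r^{O(r)}$ and $2^{O(rj)}$ are $\Gamma^{o(1)}$.

A *profile* is a continuous function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and finitely many linear pieces, all of slope in $(0,1]$. Write $\Psi(e)=\int_0^e\psi$. Fix $\alpha\in(0,1)$ and put $\beta=\psi(\alpha)$. Given a time $t_0$, we encode the distance from $t$ to $t_0$ by the number $d=d(t)\in[0,\alpha]$ satisfying
$$\max\big(|t-t_0|,\,2^{-\beta r}\big)=2^{-(\beta-\psi(d))r}.$$

**Proposition 8 (Localized polynomials).** Fix $\psi$ and $\alpha$. With probability at least $1-2^{-7r/2}$, the path $X$ is regular and the following holds. For every $t_0\in2^{-r}\mathbb Z\cap[0,1]$ there is a polynomial $P$ of degree at most $\alpha r$, living on $G_j$, such that, uniformly in $t_0,t,v$ and with $e=|v|/r$:

- **(a)** $|P(g_{t_0})|\ge\Gamma^{-o(1)}$;
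- **(b)** $|\partial^vP(g_{t_0})|\le\Gamma^{\beta e-\Psi(e)+o(1)}$;
- **(c)** $|\partial^vP(g_t)|\le\Gamma^{\beta e-\Psi(d)+\psi(d)^2/2+o(1)}$;
- **(d)** $\partial^vP\equiv0$ unless $\|v\|=\omega|v|+o(r)$.

*Proof sketch.* In a space of $2^{\alpha r-o(r)}$ polynomials, we force derivatives to vanish on grids in successively smaller annuli around $t_0$. Taylor's formula then gives (b) and (c). Lemma 6 lets us move $g_{t_0}$ without moving the grid points already used. This shows that the conditions do not force $P(g_{t_0})$ to be small. Appendix A.2 contains the full proof. ∎

**Theorem 9 (Pathwise upper bound).** Fix $\varepsilon>0$. With probability at least $1-2^{-3r}$, the path $X$ is regular, and every regular path $\tilde x$ with $S^{\le r}_{\mathrm{TA}}(\tilde x)=S^{\le r}_{\mathrm{TA}}(X)$ satisfies
$$\|X-\tilde x\|_\infty\le2^{-(H-\varepsilon)r}.$$

*Proof.* We may assume $\varepsilon<1/4$, and it suffices to prove the bound with $5\varepsilon$ in place of $\varepsilon$.

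**The profile.** Put $\lambda=\varepsilon^2/12$ and $\delta=\lambda^2/400$. Let $\psi$ have slope $1/2$ until it reaches the value $\lambda/10$, slope $1/11$ until it reaches $\lambda/\varepsilon$, and slope $1-\varepsilon$ afterwards. The last piece starts before $\varepsilon$, so $\psi(1-\varepsilon)\ge1-3\varepsilon$. Moreover,
$$-\Psi(d)+\tfrac12\psi(d)^2+\lambda\psi(d)-\Psi(\lambda)\le-8\delta\qquad(d\ge0). \tag{5}$$
Indeed, the derivative of the left side is $\psi'(\psi+\lambda)-\psi$. It is positive on the first piece and nonpositive afterwards. The maximum is thus attained at $d=\lambda/5$ and equals $0.095\lambda^2-\Psi(\lambda)$, while $\Psi(\lambda)>0.119\lambda^2$.

**The induction.** Let $\tilde g_t$ be the running signature of $\tilde x$. Let $\mathcal T(b)$ be the statement
$$|(g_t^{-1}\tilde g_t)^w|\le r^{4|w|}2^{-br\|w\|}\qquad\text{for all }t\in[0,1]\text{ and }|w|\le j .$$
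By (2), $\mathcal T(0)$ holds. We show that $\mathcal T(b)$ implies $\mathcal T(b+\delta)$ whenever $\beta:=b+2\delta\le1-3\varepsilon$. Each step uses the event of Proposition 8 with $\alpha=\psi^{-1}(\beta)\le1-\varepsilon$, and this event does not depend on $\tilde x$. After at most $1/\delta$ steps we reach $b\ge1-4\varepsilon$. The word $w=1$ then gives the theorem.

We use the following observation. Suppose $|u^w|\le B^{|w|}h^{\|w\|}$ for $|w|\le j$. The exponential of the depth-$j$ truncation of $\log u$ agrees with $u$ in $G_j$. It satisfies the same bound for all words with $4B$ in place of $B$, because $w$ has at most $2^{|w|}$ factorizations. For polynomials living on $G_j$, we may therefore use such bounds in (3) at all levels.

**Approximate positivity.** Fix $t_0\in2^{-r}\mathbb Z\cap[0,1]$, take $P$ from Proposition 8, and set
$$Q(g)=\sum_{|v|\le\lambda r}\partial^vP(g_{t_0})\,(g_{t_0}^{-1}g)^v .$$
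This polynomial also lives on $G_j$. Let $\hat g_t$ stand for either $g_t$ or $\tilde g_t$. Expanding at $g_t$ and using $\mathcal T(b)$, (c) and (d), we get
$$|P(\hat g_t)|\le\Gamma^{2\delta-\Psi(d)+\psi(d)^2/2+o(1)}.$$

By (2) and $\mathcal T(b)$, the coordinates of $g_{t_0}^{-1}\hat g_t$ up to depth $j$ are at most $(2r^4)^{|w|}2^{-(b-\psi(d))r\|w\|}$. By (b) and (d), the terms of degree $er$ in the expansion of $P(\hat g_t)$ at $g_{t_0}$ are at most $\Gamma^{2\delta+e\psi(d)-\Psi(e)+o(1)}$. The function $e\mapsto e\psi(d)-\Psi(e)$ increases up to $d$ and then decreases. Hence
$$\Gamma^{2\delta+\lambda\psi(d)-\Psi(\lambda)+o(1)}$$
bounds $|(P-Q)(\hat g_t)|$ if $d\le\lambda$, and bounds $|Q(\hat g_t)|$ if $d>\lambda$. Together with (5), this gives
$$\big|P(\hat g_t)Q(\hat g_t)-\mathbf 1_{\{d(t)\le\lambda\}}P(\hat g_t)^2\big|\le\Gamma^{-3\delta}. \tag{6}$$

**Locating the second path.** Let
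$$W(g)=\sum_{1\le|w|\le j}4^{(b+\delta)r\|w\|}\big((g_{t_0}^{-1}g)^w\big)^2 .$$
Along both paths, $W\le\Gamma^{o(1)}$. The polynomial $PQ(1-W)$ has degree at most $(1-\varepsilon+\lambda)r+2j\le r-1$. By (4) and (6),
$$\int_{\{d\le\lambda\}}\big[P^2(1-W)\big](\tilde g_t)\,dt\ \ge\ \int_{\{d\le\lambda\}}\big[P^2(1-W)\big](g_t)\,dt-\Gamma^{-2\delta}. \tag{7}$$

The right side is positive, by the following three estimates.

- Where $\psi(d)\le\delta/2$, inequality (2) gives $W(g_t)\le1/2$.
- Where $\psi(d)>\delta/2$, (c) gives $|P(g_t)|\le\Gamma^{-c}$ for some $c=c(\varepsilon)>0$. This is because $\Psi-\psi^2/2$ vanishes at $0$ and has positive derivative $\psi(1-\psi')$.
- If $|t-t_0|\le\vartheta2^{-\beta r}$, then (2), (3), (b) and (d) give $|P(g_t)-P(g_{t_0})|\le\vartheta^{H/2}\Gamma^{o(1)}$. By (a), we have $|P(g_t)|\ge\Gamma^{-o(1)}$ on an interval of length $\Gamma^{-o(1)}$ on which $d=0$.

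It follows from (7) that $W(\tilde g_{t_1})<1$ for some $t_1$. So $|(g_{t_0}^{-1}\tilde g_{t_1})^w|\le2^{-(b+\delta)r\|w\|}$ for $|w|\le j$. The word $w=0$ gives $|t_1-t_0|\le2^{-(b+\delta)r}$. For $|t-t_0|\le2^{-r}$, write
$$g_t^{-1}\tilde g_t=(g_t^{-1}g_{t_0})(g_{t_0}^{-1}\tilde g_{t_1})(\tilde g_{t_1}^{-1}\tilde g_{t_0})(\tilde g_{t_0}^{-1}\tilde g_t)$$
and apply (2) to the first, third and fourth factors. Since $t_0$ was an arbitrary grid point, $\mathcal T(b+\delta)$ follows. ∎

### 4.4 Sharp exponent for log-GBM, drifted fBM and OU

The families of [11] start at $0$. With $\nu=\mu-\sigma^2/2$, they are
$$X_t=\nu t+\sigma B_t,\qquad X_t=\nu t+\sigma B^H_t,\qquad dX_t=\kappa(\mu-X_t)\,dt+\sigma\,dB_t .$$
Set $H=1/2$ for the first and the last. Let $\Theta$ be a compact parameter set on which $\sigma>0$ and $0<H<1$.

**Lemma 10 (Index of the three families).** Each family has index $H$, with one constant $A$ for all $\theta\in\Theta$.

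*Proof.* Condition (G1) is immediate. For (G2), it suffices that $\phi=\sum b_i\phi_i$ has Cameron–Martin norm at most $|b|$. Indeed, the covariance of $X$ minus $\sum\phi_i\otimes\phi_i$ is then positive semidefinite and can serve as the covariance of $Y$.

For OU, and for log-GBM with $\kappa=0$, the squared norm is $\sigma^{-2}\int(\phi'+\kappa\phi)^2\le CA^{-2}|b|^2$. For fBM, the spectral representation bounds it by
$$C\int|\hat\phi(\xi)|^2|\xi|^{2H+1}d\xi\le CA^{-2}\int\frac{\sin^4(\xi/2)}{|\xi|^{3-2H}}\Big|\sum_p b_pe^{ip\xi}\Big|^2d\xi\le C'A^{-2}|b|^2 .$$
The last step uses periodicity, Parseval's identity and $3-2H>1$. Now take $A$ large. ∎

**Theorem 11 (Sharp exponent of the reconstruction error).** For each family and every prior on $\Theta$,
$$c\,\mathbb E\big[(r^42^r)^{-2H}\big]\le\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})\le2^{o(r)}\,\mathbb E\big[2^{-2Hr}\big].$$
In particular,
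$$\lim_{r\to\infty}\frac1r\log_2\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})=-2\operatorname*{ess\,inf}H .$$
For log-GBM and OU the limit is $-1$.

*Proof.* For the lower bound, apply Theorem 7 at each $\theta$ to the posterior mean under the prior.

For the upper bound, let $(\theta,X)$ and $(\tilde\theta,\tilde X)$ be conditionally independent copies given the truncated signature. Outside an event of probability $2^{1-3r}$, each path satisfies the conclusion of Theorem 9 for its own parameter. A path that is regular for one index is regular for every smaller index. Applying Theorem 9 to the path with the smaller index gives
$$\|X-\tilde X\|_\infty^2\le2^{2\varepsilon r}\big(2^{-2Hr}+2^{-2\tilde Hr}\big).$$
By Hölder's inequality and bounded sixth moments, the exceptional event contributes at most $C(2^{-3r})^{2/3}=C2^{-2r}$. Finally, $\varepsilon$ is arbitrary. ∎

**Corollary 12 (Lead-lag and multivariate upper bounds).** The upper bound of Theorem 11 also holds under the time lead-lag conditioning of [11]. For multivariate log-GBM with a compact parameter set and positive coordinate variances, $\mathcal E_\Theta(S^{\le r}_{\mathrm{TA}})\le2^{-r+o(r)}$.

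*Proof.* The error can only decrease when the conditioning $\sigma$-algebra grows, and it is additive over coordinates. The time lead-lag signature determines the time-augmented one [11]. The multivariate time-augmented signature contains that of each coordinate. ∎

## 5 Conclusion

We identified the exponential rate at which the time-augmented signature removes uncertainty about a scalar Gaussian path of index $H$. For log-GBM, reconstruction error $\eta$ requires depth $(1+o(1))\log_2(1/\eta)$, whereas linear statistics require depth of order $1/\eta$.

The results are asymptotic and assume exact signature coordinates. They give neither an efficient decoder nor useful constants at small depth. The size of the factor $2^{o(r)}$ and the sharp exponent for multivariate paths are not determined here.

## References

1. H. Boedihardjo and X. Geng. The uniqueness of signature problem in the non-Markov setting. *Stochastic Process. Appl.* 125, 2015.
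2. A. Bourdon, B. Jourdain and H. Andrès. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545.
3. Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.
4. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
5. Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. arXiv:1103.4951.
6. A. Fermanian, J. Chang, T. Lyons and G. Biau. The insertion method to invert the signature of a path. In *Recent Advances in Econometrics and Statistics*, Springer, 2024.
7. J. Foster, T. Lyons and H. Oberhauser. An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.* 58, 2020.
8. H. García, C. Hernández, M. Junca and M. Velasco. Approximate super-resolution of positive measures in all dimensions. arXiv:1809.05994.
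9. X. Geng. Reconstruction for the signature of a rough path. *Proc. London Math. Soc.* 114, 2017.
10. B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.
11. J. Kang, K. Lee and B. Han. Probabilistic signature inversion: learning conditional distributions from truncated signatures. arXiv:2606.15332.
12. Y. Le Jan and Z. Qian. Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields* 157, 2013.
13. T. Lyons and W. Xu. Inverting the signature of a path. *J. Eur. Math. Soc.* 20, 2018.
14. C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
15. A. Schell. The path signature as a vector measure. arXiv:2612.48865.

## A Proofs and auxiliary derivations

### A.1 Proof of Lemma 6

If $I=[a,a+h]$, the process $h^{-H}(X_{a+ht}-X_a)$ has index $H$ with the same constant, and its log-signature is $\Delta_h^{-1}Z_I$. We will compare the two laws jointly with the process $Y$ of (G2), which determines $X^{\mathrm{out}}$. We may therefore take $I=[0,1]$. Recall that $r\le2^j$.

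**Step 1: independence of coordinates along the path.** We show that, with probability at least $1-e^{-cr^2}$,
$$\max_t|Q(g_t)|\ge2^{-Cj^3}|Q|\qquad\text{for every polynomial $Q$ of degree at most }j. \tag{8}$$

Use (G2) with $n=2^{C_1j^2}$, and split $[0,1]$ into $4^j$ equal blocks. Absorb the tents centred at block endpoints into $Y$, and condition on a regular $Y$. Fix $Q$ with $|Q|=1$, and reveal the remaining coefficients block by block.

Consider the block starting at $a$, and suppose $|X|\le r^2$ on $[0,a]$. The polynomial $Q_a(u)=Q(g_au)$ has norm between $2^{-Cj^2}$ and $2^{Cj^2}$. Let $w_1\cdots w_p$ be the word with its largest coefficient in absolute value. That number is also the coefficient of $z_1\cdots z_p$ in
$$Q_a\big(\exp(z_1w_1)\cdots\exp(z_pw_p)\big).$$
By Markov's derivative inequality in each variable, this expression has modulus at least $2^{-Cj^2}$ at some $z\in[0,4^{-j}/(2j)]^p$.

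The product of exponentials is the value of (1) on a step function with at most $j$ jumps, where jumps at the endpoints are allowed. This function is bounded by $1$ and lasts at most half a block. Start it at $a$, extend it by its final value, and let $t^*$ be the first mesh point after its end.

There are coefficients $\gamma^*$ on this block, with $|\gamma^*|\le n^2$, for which $X-X_a$ agrees with the step function at the mesh points of $(a,t^*]$. The two functions then differ by at most $Cr^2n^{-H/2}$, except on at most $j+1$ mesh intervals, where they are bounded by a constant. By (1), their depth-$j$ signatures differ by at most $2^{Cj}n^{-H/2}$. For $C_1$ large, the function $F(\gamma)=Q(g_{t^*})$ of the block's coefficients therefore satisfies $|F(\gamma^*)|\ge2^{-Cj^2}$.

This $F$ is a polynomial of degree at most $j$ in at most $n$ variables. Its Hermite expansion gives $|F(\gamma^*)|\le n^{Cj}\|F\|_{L^2}$. By Carbery–Wright, $|F|>2^{-C_2j^3}$ with conditional probability at least $1/2$. Iterating over the blocks,
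$$\mathbb P\big(\|X\|_\infty\le r^2,\ \max_t|Q(g_t)|\le2^{-C_2j^3}\ \big|\ Y\big)\le2^{-4^j}.$$
The unit sphere of polynomials has a $2^{-2C_2j^3}$-net of size at most $2^{Cj^32^j}$. A union bound and $4^j\ge r^2$ give (8).

**Step 2: the Jacobian.** Take a new decomposition (G2), now with $n=2^{C_3j^3}$. Work in $G_j$, and write $S=S_{0,1}$, $Z=\log S$, and $\mathsf c=01-10$ for the bracket of the two letters. For a perturbation $\phi$ vanishing at the endpoints, integration by parts gives
$$(\partial_\phi S)S^{-1}=-\int_0^1\phi(t)\,g_t\,\mathsf c\,g_t^{-1}\,dt. \tag{9}$$
This holds first for smooth paths and then by continuity.

For a unit vector $\zeta\in\mathfrak g_j'$, consider the polynomial
$$Q_\zeta(g)=\langle\zeta,g\,\mathsf c\,g^{-1}\rangle=\sum_vg^v\,\langle\zeta,\operatorname{ad}_{v_1}\cdots\operatorname{ad}_{v_{|v|}}\mathsf c\rangle .$$
The Dynkin–Specht–Wever identity states that $\zeta=\sum_w|w|^{-1}\zeta^w[w_1,[w_2,\dots,w_{|w|}]]$. Pairing it with $\zeta$ shows that $|Q_\zeta|\ge2^{-j}$.

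Suppose $X$ is regular and (8) holds. Then $t\mapsto Q_\zeta(g_t)$ reaches modulus $2^{-Cj^3}$ and is $H/2$-Hölder with constant $2^{Cj^2}$. For $C_3$ large, it keeps its sign and at least half its maximal modulus on the support of some tent. So (9) maps the tent coefficients onto $\mathfrak g_j'$ with least singular value at least $2^{-Cj^3}$.

The same holds for the Jacobian $\mathsf D$ of $\gamma\mapsto Z$. Indeed, the first level of $Z$ does not depend on $\gamma$, and
$$(\partial S)S^{-1}=\frac{\exp(\operatorname{ad}Z)-1}{\operatorname{ad}Z}\,\partial Z,$$
where the operator is invertible on $\mathfrak g_j'$ and has norm at most $2^{Cj^3}$.

**Step 3: integration by parts.** Condition on a regular $Y$, and put $\Sigma=\mathsf D\mathsf D^\top$. Let $\chi(\gamma)$ be a product of smooth cutoffs in $|\gamma|^2/n^2$ and $2^{-C_4j^3}\operatorname{tr}\Sigma^{-1}$. It equals $1$ when both quantities are at most $1$, and it vanishes when either exceeds $2$ or $\Sigma$ is singular. For $C_4$ large, Step 2 shows that $\chi=1$ outside an event of unconditional probability $e^{-cr^2}$.

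On the support of $\chi$, the first two derivatives of $Z$ are at most $n^{Cj}\le2^{C'j^4}$. Thus the vector field $V=\chi\,\mathsf D^\top\Sigma^{-1}z$ satisfies
$$\mathsf DV=\chi z,\qquad |\gamma\cdot V-\operatorname{div}V|\le2^{Cj^4}|z|.$$
For smooth $f$ with $|f|\le1$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E_\gamma\big[\chi f(Z+sz)\big]=\mathbb E_\gamma\big[f(Z+sz)\,(\gamma\cdot V-\operatorname{div}V)\big].$$
Integrate over $s\in[0,1]$, take the supremum over $f$, and average over $Y$. ∎

### A.2 Proof of Proposition 8

Recall that $M=\lceil\log_2r\rceil$ and $j=M^3$. Put
$$q=\lfloor r/M^4\rfloor,\qquad \ell=qj,\qquad K=\lfloor\alpha r/\ell\rfloor,\qquad m=Kq,\qquad k=mj=K\ell .$$
Then $\ell\sim r/M$, $K=O(M)$ and $m\le r/M^3$. In particular,
$$m\log r=o(\ell),\qquad Km=o(r),\qquad mj^{2/3}=o(r),\qquad j^4=o(r).$$

**The space of polynomials.** Call a word of length $j$ balanced if each of its suffixes $v$ has discrepancy $\big||v|_0-|v|_1\big|\le j^{2/3}$. By Hoeffding's inequality, at most $2^j/(4j)$ words are unbalanced. By Witt's formula, the Lie elements of degree $j$ form a space of dimension at least $2^j/(2j)$. Those supported on balanced words therefore form a Euclidean space $\mathfrak z\cong\mathbb R^D$ with $2^j/(4j)\le D\le2^j$.

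Let $y(g)$ be the orthogonal projection of $g$ onto $\mathfrak z$. For $u\in\mathfrak z$, the element $\exp u$ is central in $G_j$, and $y(g\exp u)=y(g)+u$.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $m$ on $\mathbb R^D$, with the Euclidean norm on coefficients. Then
$$\dim\mathcal P\ge(D/m)^m\ge2^k(4k)^{-m}.$$
For $p\in\mathcal P$, the polynomial $P=p\circ y$ lives on $G_j$. It is a combination of shuffles of $m$ balanced words, with coefficients of total size at most $r^{O(r)}|p|$. If $\partial^vP\not\equiv0$, then $v$ is a suffix of such a shuffle. Hence every suffix of $v$ has discrepancy at most $mj^{2/3}=o(r)$. Since $\|v\|=\omega|v|+\frac{1-H}2(|v|_0-|v|_1)$, this proves (d).

We next state an auxiliary lemma. Let $J_n(y)$ be the linear map $p\mapsto(\partial_{b_1}\cdots\partial_{b_n}p(y))_{b_1,\dots,b_n\le D}$. Let $\operatorname{rk}_\tau$ denote the number of singular values that are at least $\tau$.

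**Lemma 13 (Rank descent).** Let $R\subset\mathcal P$ be a subspace, $q\le n\le m$ and $\rho,\tau\in(0,1]$. Suppose $\tau':=\tau\rho^q2^{-7rm}\ge2^{-r^2}$. Call $y$ exceptional if $|y|\le2^r$ and
$$\operatorname{rk}_{\tau'}J_{n-q}(y)|_R<2^{-\ell}r^{-3q}\operatorname{rk}_\tau J_n(y)|_R .$$
Then exceptional points fill at most a fraction $2^{-5r}$ of any ball of radius $\rho$.

*Proof.* Among the exceptional points of the ball, choose $y^*$ maximizing $a=\operatorname{rk}_\tau J_n(y^*)|_R$. Put $\xi=\rho/(Dm^2)$. For a univariate polynomial $f$ of degree at most $m$, the derivative $f'(0)$ is a fixed combination of $f(0),f(\xi),\dots,f(m\xi)$ with total absolute weight at most $2^{m+1}/\xi$. Applying this $q$ times expresses $J_n(y^*)$ through the values of $J_{n-q}$ at no more than
$$L=(D(m+1))^q\le2^\ell r^q$$
points, all within $\rho/D$ of $y^*$.

Let $\tau''=\tau\rho^q2^{-rm}$. At one of these points, say $y'$, we have $a':=\operatorname{rk}_{\tau''}J_{n-q}(y')|_R\ge a/L$. Otherwise, all these maps would have norm at most $\tau''$ on a common subspace of $R$ of codimension less than $a$. On that subspace $J_n(y^*)$ would have norm at most $(D2^{m+1}/\xi)^q\tau''<\tau$, contrary to the definition of $a$.

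Compress $J_{n-q}(y)|_R$ to the leading $a'$ left and right singular vectors at $y'$, and let $F(y)$ be the determinant. Then $\deg F\le ma'$ and $|F(y')|\ge(\tau'')^{a'}$. At an exceptional point of the ball, fewer than $r^{-2q}a'$ singular values of $J_{n-q}(y)|_R$ reach $\tau'$, and none exceeds $2^{r^2}$. So $|F(y)|\le(2\tau')^{a'}$ there.

Suppose the exceptional fraction exceeds $2^{-5r}$. Brudnyi–Ganzburg on the concentric ball of radius $(1+1/D)\rho$ gives $\tau''\le2\tau'(12D2^{5r})^m$. This contradicts $\tau''/\tau'=2^{6rm}$. ∎

**Vanishing conditions.** Fix $t_0$, and assume first that $t_0\ge1/2$. Put
$$h_i=\tfrac12\,2^{-(\beta-\psi(i\ell/r))r}\quad(1\le i\le K),\qquad h_{K+1}=1 .$$
For $i\le K$ we have $h_i\le1/2$ and $h_i\le h_{i+1}\le2^{\ell+1}h_i$. The conditions $\mathcal C_i$ require $\partial^vP(g_s)=0$ whenever
$$|v|\le(i-2)\ell,\qquad s\in[0,1],\qquad h_i\le|s-t_0|\le h_{i+1},\qquad s-t_0\in2^{|v|-(i-2)\ell}h_i\mathbb Z .$$
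These are at most $4r2^{(i-1)\ell}$ linear conditions on $p$. Let $R_i\subset\mathcal P$ be the subspace satisfying $\mathcal C_i,\dots,\mathcal C_K$, with $R_{K+1}=\mathcal P$.

**The value at $t_0$.** Let $y_0=y(g_{t_0})$. For regular $X$ we have $|y_0|\le2^r$. Put
$$\rho_i=2^{-7r}h_i^{\omega j+j^{2/3}},\qquad \tau_K=1,\qquad \tau_{i-1}=\tau_i\rho_i^q2^{-7rm}.$$
A Riemann sum gives
$$\tau_0=\Gamma^{-\int_0^\alpha(\beta-\psi)+o(1)}\ge2^{-r^2}. \tag{10}$$

If $u\in\mathfrak z$ and $|u|\le\rho_i$, then $|\Delta_{h_i}^{-1}u|\le2^{-7r}$. Add $u$ to the depth-$j$ log-signature over $[t_0-h_i,t_0]$. If $t_0+h_i\le1$, also subtract $u$ from that over $[t_0,t_0+h_i]$. By Lemma 6, this changes the joint law of these log-signatures and the outside path by at most $2^{-6r}$.

Since $\exp u$ is central, the change leaves $g_s\in G_j$ fixed for $|s-t_0|\ge h_i$, and hence leaves $R_i$ fixed. It replaces $y_0$ by $y_0+u$. Averaging over $u$ and applying Lemma 13, we find that $y_0$ is exceptional for $(R_i,iq,\rho_i,\tau_i)$ with probability at most $2^{1-5r}$.

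If $t_0<1/2$, use $g_1^{-1}g_t$ in place of $g_t$ throughout the construction. The right interval is then always available, and the left one is used only if it lies in $[0,1]$. At the end, compose $P$ with left translation by $g_1^{-1}$, which preserves the degree and commutes with each $\partial^v$.

By a union bound over $i$ and $t_0$, with probability at least $1-2^{-7r/2}$ the path is regular and no exceptional case occurs. On this event, descending induction on $i$ gives
$$\operatorname{rk}_{\tau_i}J_{iq}(y_0)|_{R_{i+1}}\ \ge\ 2^{i\ell}(4k)^{-m}r^{-4q(K-i)}=2^{i\ell-o(\ell)}.$$
For $i=K$ this holds because all singular values of $J_m$ are at least $1$. In the inductive step, imposing $\mathcal C_i$ lowers the rank by at most $4r2^{(i-1)\ell}$, which is less than half of it. Non-exceptionality then costs a factor of at most $2^\ell r^{3q}$.

At $i=0$ the rank is positive. So there is $p\in R_1$ with $|p|=1$ and $|P(g_{t_0})|\ge\tau_0$.

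**Bounds on derivatives.** Fix $t$, let $d=d(t)$, and put
$$\psi_d(e)=\min\{\psi(e),\ \psi(d)-d+e\}.$$
The first expression is the minimum for $e\ge d$, and the second for $e\le d$. We claim that, for every $n\le k-2\ell$, all derivatives of $P$ of order $n$ vanish at some $g_s$ with
$$|s-t|\le\eta_n:=\min\big\{1,\ 2^{-(\beta-\psi_d(n/r))r+o(r)}\big\}.$$

Let $i\le K$ be the largest index with $h_i\le|t-t_0|$, or $i=0$ if there is none. Then $d=i\ell/r+o(1)$. If $n\le(i-2)\ell$, the grid of $\mathcal C_i$ has a point within $2^{n-(i-2)\ell}h_i$ of $t$. Otherwise, put $i'=\lceil n/\ell\rceil+2\in(i,K]$. One of the times $t_0\pm h_{i'}$ lies in $[0,1]$, belongs to the grid of $\mathcal C_{i'}$, and is within $2h_{i'}$ of $t$. This proves the claim.

Choose the $o(r)$ term nonnegative, independent of $n$, and large enough that $\eta_n=1$ for $n>k-2\ell$. Then $\eta_n$ is nondecreasing. It is at least $2^{-r}$, because $\beta-\psi_d(0)\le\alpha$.

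For $v=a_n\cdots a_1$, set
$$\mu(v)=\prod_{i=1}^n\eta_{i-1}^{\|a_i\|},\qquad N_n=\max_{|v|=n}\mu(v)\,|\partial^vP(g_t)| .$$
For $|v|=n\le k-2\ell$, formula (3) at the time $s$ from the claim gives
$$\partial^vP(g_t)=-\sum_{w\ne\emptyset}S^w_{t,s}\,\partial^{wv}P(g_t).$$
By (2) and monotonicity, $|S^w_{t,s}|\le r^{3|w|}\mu(wv)/\mu(v)$. Hence $N_n\le\sum_{i\ge1}(2r^3)^iN_{n+i}$, and so
$$N_n\le(4r^3)^k\max_{k-2\ell<n'\le k}N_{n'}.$$

If $\partial^vP\not\equiv0$, all suffixes of $v$ have discrepancy $o(r)$. The sequence $\log_2\eta_n$ is monotone and bounded by $r$ in absolute value. Summation by parts therefore gives
$$\mu(v)=\Gamma^{-\int_0^e(\beta-\psi_d)+o(1)},\qquad e=|v|/r.$$
For the orders above $k-2\ell$, use the trivial bound $|\partial^vP(g_t)|\le r^{O(r)}$. We obtain
$$|\partial^vP(g_t)|\le\Gamma^{-\int_e^\alpha(\beta-\psi_d)+o(1)}\qquad(|v|\le k).$$

Finally, multiply $P$ by $\Gamma^{\int_0^\alpha(\beta-\psi)}$. Then (10) gives (a). Up to $o(1)$, the exponent in the last bound becomes $\beta e-\Psi(e)$ when $e\ge d$. When $e\le d$, it becomes
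$$\beta e-\Psi(d)+\int_e^d\big(\psi(d)-d+x\big)\,dx\le\beta e-\Psi(d)+\tfrac12\psi(d)^2 .$$
These two cases give (c). The case $t=t_0$, where $d=0$, gives (b). ∎
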